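# Cover and Robbins without Martingales: Optimal Almost Sure Regret under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A bettor wagers against the claim that $[0,1]$-valued observations have mean $m_0$, and is compared with the best constant bet in hindsight. Agrawal and Ramdas (2026a) showed that when $m_0$ is the conditional mean given the past, the optimal almost sure regret is $(1+o(1))\ln\ln n$. We determine what remains of this guarantee without the martingale structure.

For $k$-wise independent data with non-vanishing variances, the law of the iterated logarithm can fail, yet $O(\ln\ln n)$ regret remains attainable. The optimal constant is $1+1/q$, where $q=2\lfloor k/2\rfloor$, and a series test characterises every attainable nondecreasing bound. Mixtures of constant bets are optimal for $k\ge4$. For $k=2,3$ their best constant is $5/2$, whereas a strategy with restarts attains $3/2$. If the data are only uncorrelated, up to any fixed order, the optimal almost sure regret is $(\frac14+o(1))\ln n$. One strategy attains all the optimal leading constants and has regret $\frac12\ln n+O(1)$ on every path. The lower bounds hold even for a bettor who knows the law of the data.

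## 1 Introduction

Against arbitrary bounded data, the best constant bet in hindsight can be matched up to $\frac12\ln n+O(1)$ in log-wealth (Cover and Ordentlich, 1996). Agrawal and Ramdas (2026a) showed that a Robbins-type mixture keeps a logarithmic worst-case guarantee and has regret only $(1+o(1))\ln\ln n$ on paths where its own wealth stays bounded. Under the conditional-mean claim the wealth is a nonnegative martingale, so these paths have probability one. Their Appendix F points out that the argument covers every law that makes the wealth a supermartingale.

We ask how much further the stochastic assumption can be weakened. A natural test case is data that have the claimed mean but are independent only $k$ at a time, as when they are generated through a hash function. Such data may be highly predictable from their past. The wealth need not stay bounded, and the law of the iterated logarithm (LIL) need not hold.

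It turns out that iterated-logarithmic regret needs neither of these properties. Pairwise independence is enough. However, the leading constant is larger than $1$ at every finite level of independence, and at the two lowest levels no mixture of constant bets attains it.

**Setup.** Fix $m_0\in(0,1)$ and let $X_1,X_2,\ldots\in[0,1]$. Write
$$Y_i=X_i-m_0,\qquad S_n=\sum_{i\le n}Y_i,\qquad V_n=\sum_{i\le n}Y_i^2 .$$
The admissible bets form the interval $I=[-1/(1-m_0),\,1/m_0]$. (Our sign convention is opposite to that of Agrawal and Ramdas.) Let
$$W_n(\lambda)=\prod_{i\le n}(1+\lambda Y_i),\qquad L_n=\max_{\lambda\in I}\ln W_n(\lambda).$$
A *strategy* chooses $\lambda_i\in I$ as a measurable function of $X_1,\dots,X_{i-1}$. Its wealth is $W_n=\prod_{i\le n}(1+\lambda_iY_i)$, and its *regret* is $R_n=L_n-\ln W_n$. A *mixture* is a strategy with $W_n=\int W_n(\lambda)\,G(d\lambda)$ for a probability measure $G$ on $I$.

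For $k\ge2$, put $q=2\lfloor k/2\rfloor$. We consider two classes of laws on $[0,1]^\infty$.

- $\mathcal P_k$: every $X_i$ has mean $m_0$, any $k$ observations are independent, and $\inf_i\operatorname{Var}(X_i)>0$.
- $\mathcal U_k$: $\mathbb E\prod_{i\in A}Y_i=0$ whenever $1\le|A|\le k$.

Thus $\mathcal U_2$ describes uncorrelated data with mean $m_0$. Each $\mathcal U_k$ contains $\mathcal P_k$ and every law satisfying the conditional-mean claim.

**Contributions and roadmap.**

1. **Uncorrelated data.** For every $k\ge2$, the optimal almost sure regret over $\mathcal U_k$ is $(\frac14+o(1))\ln n$, half the worst-case rate (Theorem 3.2).

2. **An exact test for $k$-wise independent data.** A nondecreasing bound $h(n)$ is attainable almost surely over $\mathcal P_k$ if and only if $\sum_j\exp(-\frac q{q+1}h(2^j))<\infty$ (Theorem 4.1). The optimal coefficients of $\ln\ln n$ are therefore $\frac32,\frac54,\frac76,\dots$ for $k=2,4,6,\dots$

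3. **The exact cost of using a mixture.** For $k=2,3$, restricting the bettor to mixtures adds exactly $\ln\ln n$ to these bounds (Theorem 5.1). The mixture of Agrawal and Ramdas has the optimal leading constant if and only if $k\ge4$.

4. **One strategy for all classes.** The optimal leading constants can be attained simultaneously, without knowing the class (Corollary 6.1).

Section 2 gives background. The main proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Background

Let $\beta=\min\{m_0,1-m_0\}$ and $\sigma^2=m_0(1-m_0)$. The letter $C$ denotes constants that depend only on $m_0$, $k$ and any subscripts. In almost sure statements, $O(1)$ may depend on the path.

**Wealth processes.** A convex combination of wealth processes is again the wealth of a strategy, namely the one that plays the wealth-weighted average of the component bets.

Since $0\le1+\lambda Y_i\le1/\beta$, the second derivative of $\ln W_n(\lambda)$ is at most $-\beta^2V_n$. Also $|\lambda|\le1/\beta$ on $I$. Hence
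$$\ln W_n(\lambda)\le\lambda S_n-\tfrac12\beta^2\lambda^2V_n,\qquad L_n\le\min\Big\{\frac{S_n^2}{2\beta^2V_n},\ \frac{|S_n|}\beta\Big\}.\tag{1}$$
Comparison with a Gaussian integral, as in Lemma 3.2 of Agrawal and Ramdas (2026a), gives
$$\int_{-1/2}^{1/2}W_n(\lambda)\,d\lambda\le\sqrt{\frac{2\pi}{\beta^2V_n}}\ \max_{|\lambda|\le1/2}W_n(\lambda).\tag{2}$$

**Partial sums under limited independence.** Let $P\in\mathcal P_k$. The strong law for bounded uncorrelated variables, applied to $Y_i^2$, gives $\liminf V_n/n>0$ almost surely. In particular, $\ln\ln V_n=\ln\ln n+o(1)$.

The $q$-th moment of a sum is the same as under full independence, so $\mathbb E(S_{a+t}-S_a)^q\le Ct^{q/2}$. Every initial segment of $\{1,\dots,2^{j+1}\}$ is a disjoint union of dyadic intervals of distinct lengths. For $j\ge1$ this gives the Rademacher–Menshov-type bound
$$\Big\|\max_{n\le2^{j+1}}|S_n|\Big\|_q\le\sum_{l=0}^{j+1}\big(C\,2^{j+1-l}\,2^{lq/2}\big)^{1/q}\le C\,c_j2^{j/2},\qquad c_j=\begin{cases}j,&q=2,\\1,&q\ge4.\end{cases}$$
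Let $(p_j)$ be positive and summable. By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $j$,
$$S_{2^j}^2\le2^jp_j^{-2/q}\qquad\text{and}\qquad\max_{n\le2^{j+1}}S_n^2\le c_j^2\,2^jp_j^{-2/q}.\tag{3}$$
With $q=2$, the same argument proves (3) for every $P\in\mathcal U_2$.

**Low-degree polynomials.** Let $P_0$ be the iid Bernoulli$(m_0)$ law on $\{0,1\}^N$, with expectation $\mathbb E_0$. The functions $\chi_A=\prod_{i\in A}(Y_i/\sigma)$ form an orthonormal basis of $L^2(P_0)$, and we write $F=\sum_A\hat F(A)\chi_A$. We say that $F$ has degree at most $k$ if $\hat F(A)=0$ for $|A|>k$.

We use the following consequence of hypercontractivity (O'Donnell, 2014, Chapter 10). There is $H=H(k,m_0)\ge1$, independent of $N$, such that
$$\|F\|_{L^2(P_0)}\le H\,\|F\|_{L^1(P_0)}\quad\text{for every $F$ of degree at most $k$.}\tag{4}$$

### 2.2 Literature Review

Mixtures with logarithmic worst-case regret originate with Cover (1991) and Cover and Ordentlich (1996), and priors concentrated near zero with Robbins (1970). Orabona and Jun (2024) combined the two to build confidence sequences. Agrawal and Ramdas (2026a,b) formulated and proved almost sure iterated-logarithmic regret bounds for bounded and for sub-Gaussian data. Sasai, Miyabe and Takemura (2019) proved an integral test for martingales by betting. Orabona (2026) characterised the priors with optimal expected rejection time under iid alternatives. The stochastic conclusions of these works rest on independence or on a supermartingale property. We know of no earlier determination of almost sure regret under limited independence.

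Random walks with $k$-wise independent steps were studied by Benjamini, Kozma and Romik (2006). Narayanan (2018) showed that the expected maximum of such a walk can have order $\sqrt n\ln n$ for $k=2,3$, and proved moment bounds without the logarithm for $k\ge4$. Appendix D adapts his drift profile, which is of the Hilbert-matrix type used in Menshov's theory of orthogonal series. A large partial sum does not by itself force large regret, because the bettor may profit from the dependence that produces it. Our Theorems 4.1 and 5.1 show that this extra logarithm affects every mixture but not the optimal strategy.

Linear programming duality is a standard tool for $k$-wise independent laws (Benjamini, Gurel-Gurevich and Peled, 2012). O'Donnell and Zhao (2018) combined it with (4) to correct a law whose low-degree coefficients have small $\ell^2$ norm. Their method suffices for Theorem 3.2. In our construction for Theorem 4.1 that norm is unbounded, and we add an $\ell^1$ estimate proved with a classical Riesz product.

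We borrow two further ideas. Forcing the bettor to identify one of many geometrically separated drifts is familiar from lower bounds for sequential tests (Farrell, 1964; Orabona, 2026, Theorem 5). Aggregating restarted copies of an algorithm is standard in adaptive regret (Hazan and Seshadhri, 2009).

## 3 Warm Up: Uncorrelated Data

Call $p=(p_j)_{j\ge0}$ a *weight sequence* if it is nonincreasing, sums to one, and satisfies $\inf_j2^jp_j>0$. The *default weights* are $p_j\propto1/\big((j+2)\ln^2(j+2)\big)$.

Define a prior $G_p$ as follows. With probability $\frac12$, set $\lambda=0$. Otherwise set $\lambda=r\bar\lambda$, where $\bar\lambda$ is a uniformly chosen endpoint of $I$ and $r\in(0,1)$ is independent, with density proportional to
$$\frac{p_i}{r\sqrt{1-r}}\qquad\text{for }2^{-i-1}<r\le2^{-i},\quad i\ge0 .$$
This prior behaves like Robbins' prior near zero and like the arcsine prior near the endpoints.

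**Lemma 3.1.** *On every path, the mixture with prior $G_p$ satisfies $R_n\le\frac12\ln n+C_p$ for all $n\ge1$. Moreover, for $j\ge1$ and $n\le2^{j+1}$,*
$$R_n\le\tfrac12\ln(1+L_n)+\ln(1/p_j)+C.\tag{5}$$

The oracle's log-wealth enters (5) only through its logarithm. It can therefore exceed the LIL scale by any power of $\ln n$ without changing the order of the regret. For uncorrelated data, however, it can be as large as $\sqrt n$.

**Theorem 3.2.** *Let $k\ge2$.*

*(a) With the default weights, the mixture $G_p$ has $R_n\le\frac14\ln n+O(\ln\ln n)$ almost surely under every $P\in\mathcal U_k$.*

*(b) There is $P\in\mathcal U_k$ with $\inf_i\operatorname{Var}(X_i)>0$ under which every strategy almost surely has $R_n\ge\frac14\ln n-\ln\ln n$ for infinitely many $n$.*

The times produced in (b) satisfy $V_n\le\sqrt n$. At those times the regret is at least $(\frac12-o(1))\ln V_n$, so in terms of $V_n$ nothing is gained over Cover's rate. Both results of this section are proved in Appendix B.

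## 4 Iterated Logarithmic Regret under $k$-wise Independence

For a nondecreasing function $h:\mathbb N\to[0,\infty)$, define
$$\mathcal T_q(h)=\sum_{j\ge0}\exp\Big(-\frac q{q+1}\,h(2^j)\Big).$$

**Theorem 4.1.** *Let $k\ge2$ and $q=2\lfloor k/2\rfloor$.*

*(a) If $\mathcal T_q(h)<\infty$, some strategy has $R_n\le\frac12\ln n+C_h$ on every path and*
$$R_n-h(n)\to-\infty\quad\text{almost surely under every }P\in\mathcal P_k.$$
*For $k\ge4$, it can be taken to be a mixture.*

*(b) If $\mathcal T_q(h)=\infty$, there is a $k$-wise independent sequence of Bernoulli$(m_0)$ variables against which every strategy has*
$$\limsup_{n\to\infty}\,\big(R_n-h(n)\big)=+\infty\quad\text{almost surely.}$$

For example, the bound
$$\Big(1+\frac1q\Big)\big(\ln\ln n+c\ln\ln\ln n\big)$$
is attainable if and only if $c>1$.

The constant has a simple interpretation. Up to time $n$ there are about $\ln n$ possible scales for a drift, and not knowing the scale costs $\ln\ln n$. We show that a $k$-wise independent law can hide, at a random scale, a constant drift worth $L\approx(\ln n)^{2/q}$ to the oracle. Not knowing the size of that drift within its scale costs a further $\frac12\ln L$.

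The strategy in (a) is explicit. Let $W_n^{\rm mix}$ be the wealth of the mixture $G_p$. Let $W_n^{(j)}$ be the wealth of a bettor who waits until time $2^j$ and then starts that mixture afresh. The *restarted strategy* has wealth
$$W_n=\tfrac12W_n^{\rm mix}+\tfrac12\sum_{j\ge0}p_jW_n^{(j)}.\tag{6}$$
Its regret throughout a dyadic epoch is controlled by the state at the start of that epoch, whatever happens afterwards.

**Proposition 4.2.** *Let $j\ge1$, $t=2^j$ and $\kappa\in(0,1]$. On every path with $V_t\ge\kappa t$, the strategy (6) satisfies, for all $t<n\le2t$,*
$$R_n\le\ln\frac1{p_j}+\frac12\ln\Big(1+\frac{S_t^2}t+\ln\frac1{p_j}\Big)+C_\kappa .$$

The reason is that an oracle who gains a great deal late in the sequence must have used a large bet early on, and lost money doing so. The restarted copy avoids that loss. Appendix C proves the proposition and the theorem.

**Remark 1.** Take $h(n)=(1+1/q)\ln\ln(n+2)$ in Theorem 4.1(b), and apply (5) with the default weights. Almost surely, $L_n\ge(\ln n)^{2/q-o(1)}$ infinitely often. By (1), the LIL fails. By Theorem 4.2 of Agrawal and Ramdas (2026a), the wealth of their mixture is then unbounded. Thus Theorem 4.1(a) covers laws under which their typical paths have probability zero. Under these laws, a bettor who never bets has regret at least a power of $\ln n$ infinitely often.

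## 5 The Cost of Using a Mixture

A mixture depends on the data only through their empirical distribution and the sample size. It cannot tell a steady drift from a late burst. For $k\le3$ this has an exact cost.

**Theorem 5.1.** *Let $k\in\{2,3\}$, and let $h:\mathbb N\to[0,\infty)$ be nondecreasing.*

*(a) If $\mathcal T_2(h)<\infty$, some mixture has $R_n-h(n)-\ln\ln n\to-\infty$ almost surely under every $P\in\mathcal P_k$.*

*(b) If $\mathcal T_2(h)=\infty$, there is a $3$-wise independent sequence of Bernoulli$(m_0)$ variables against which every mixture has $\limsup_n\big(R_n-h(n)-\ln\ln n\big)=+\infty$ almost surely.*

Part (b) assumes nothing about the prior. The proof is in Appendix D.

**Remark 2.** For the modified Robbins mixture of Agrawal and Ramdas (2026a), the first three cases of their Theorem 4.1 give
$$R_n\le\tfrac12\ln(1+S_n^2/V_n)+\ln\ln V_n+2\ln\ln\ln V_n+C$$
whenever $V_n$ is large and $|S_n|\le\beta V_n/5$. Apply (3) with the default weights. Over $\mathcal P_k$, the leading constant of their mixture is at most $1+1/q$ for $k\ge4$ and at most $5/2$ for $k=2,3$. Our lower bounds show that these values are exact. Their mixture therefore has the best leading constant among mixtures for every $k$, and among all strategies exactly when $k\ge4$.

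## 6 One Strategy for All Classes

**Corollary 6.1.** *Split the initial wealth equally between the strategy (6) with default weights and the modified Robbins mixture. The resulting strategy has $R_n\le\frac12\ln n+C$ on every path. For each row of the table, it satisfies $\limsup_nR_n/\mathrm{rate}\le1$ almost surely under every law in that row. Each row also contains a law under which every strategy has $\limsup_nR_n/\mathrm{rate}\ge1$ almost surely.*

| Assumption on the data | Optimal rate | Source |
|---|---|---|
| Only $\mathbb EX_i=m_0$ | $\frac12\ln n$ | classical |
| $\mathcal U_k$, any $k\ge2$ | $\frac14\ln n$ | Theorem 3.2 |
| $\mathcal P_2$ or $\mathcal P_3$ | $\frac32\ln\ln n$ | Theorem 4.1 |
| $\mathcal P_k$, $k\ge4$ | $(1+\frac1q)\ln\ln n$ | Theorem 4.1 |
| Conditional mean $m_0$ and $V_n\to\infty$ | $\ln\ln V_n$ | Agrawal and Ramdas (2026a) |

*Proof.* Splitting the wealth adds at most $\ln2$ to each component's regret. The upper bounds follow from Lemma 3.1, Theorem 3.2(a), inequality (9) below, and Theorem 4.2 of Agrawal and Ramdas (2026a).

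The lower bounds in the middle rows are Theorems 3.2(b) and 4.1(b). The last row is their Remark 3, whose argument applies to every strategy because every wealth process is almost surely bounded under an iid null.

For the first row we recall the standard argument (cf. Rissanen, 1984). Consider the binary law with density $Z_n=\int_{-1/2}^{1/2}W_n(\lambda)\,d\lambda$ with respect to $P_0$ at time $n$. Its marginal means are $m_0$. Under it, $W_n/Z_n$ is a nonnegative martingale and hence almost surely bounded. Now apply (2) with $V_n\ge\beta^2n$. ∎

Since its regret is at most logarithmic on every path, this strategy also has the optimal growth rate under iid alternatives.

## 7 Conclusions

Almost sure iterated-logarithmic regret extends well beyond martingale data, to settings where the LIL fails and the wealth is unbounded. The constant $1$ does not extend to any finite level of independence. Under finitely many orders of uncorrelatedness, even the order $\ln\ln n$ is lost.

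**Limitations and future directions.** Our results concern regret. Under $\mathcal P_k$, large wealth is no longer valid evidence against the claimed mean. The laws in our new lower bounds are not stationary, and we have not optimised additive constants.

We leave open the class $\bigcap_k\mathcal U_k$. There $\mathbb EW^{\rm mix}_n=1$, so $W^{\rm mix}_n\le n^2$ eventually. Lemma 3.1 then gives $L_n=O(\ln n)$ and $R_n\le(\frac32+o(1))\ln\ln n$. The optimal constant for this class thus lies in $[1,\frac32]$.

## References

- S. Agrawal and A. Ramdas (2026a). Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172.
- S. Agrawal and A. Ramdas (2026b). Eventually LIL regret: almost sure $\ln\ln T$ regret for a sub-Gaussian mixture on unbounded data. *Algorithmic Learning Theory*.
- I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
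- I. Benjamini, G. Kozma and D. Romik (2006). Random walks with $k$-wise independent increments. *Electronic Communications in Probability* 11.
- T. M. Cover (1991). Universal portfolios. *Mathematical Finance* 1.
- T. M. Cover and E. Ordentlich (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory* 42.
- R. H. Farrell (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35.
- E. Hazan and C. Seshadhri (2009). Efficient learning algorithms for changing environments. *ICML*.
- J.-L. Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31.
- S. Narayanan (2018). 3-wise independent random walks can be slightly unbounded. arXiv:1807.04910.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- R. O'Donnell and Y. Zhao (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.
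- F. Orabona (2026). Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821.
- F. Orabona and K.-S. Jun (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory* 70.
- J. Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.
- H. Robbins (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.
- T. Sasai, K. Miyabe and A. Takemura (2019). Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. *Annals of Probability* 47.

## Appendix A: Tools for the Lower Bounds

**Stages.** Each of our laws is a concatenation of independent finite blocks, called stages and numbered $s=1,2,\dots$ Concatenation preserves both $k$-wise independence and the conditions defining $\mathcal U_k$.

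In each stage we exhibit an event of large regret whose conditional probability, given any past, is at least a positive constant independent of $s$. The probability that $l$ consecutive stages all miss their events then decays geometrically in $l$. Hence infinitely many of the events occur almost surely.

Suppose that $N_0$ observations precede a stage, and fix their values. Let $\tilde W_t(\lambda)$, $\tilde S_t$ and $\tilde V_t$ be computed from the first $t$ observations of the stage. Let $M_t$ be the product of the strategy's wealth multipliers over those rounds.

We have $W_{N_0}\le\beta^{-N_0}$, and $W_{N_0}(\lambda)\ge2^{-N_0}$ for $|\lambda|\le\frac12$. Therefore (2) gives
$$R_{N_0+t}\ge\ln\frac{\int_{-1/2}^{1/2}\tilde W_t(\lambda)\,d\lambda}{M_t}+\frac12\ln\tilde V_t-N_0\ln\frac2\beta-C.\tag{7}$$

The next lemma is the duality step used by O'Donnell and Zhao (2018).

**Lemma A.1.** *Let $\nu$ be a law on $\{0,1\}^N$ such that $\mathbb E_\nu F\le D\,\mathbb E_0F$ for every $F\ge0$ of degree at most $k$. Then there is a nonnegative measure $\nu'$ on $\{0,1\}^N$ such that $\nu/D+\nu'$ is a $k$-wise independent law with means $m_0$.*

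*Proof.* Consider the functional $F\mapsto\mathbb E_0F-\mathbb E_\nu F/D$ on polynomials of degree at most $k$. It is nonnegative whenever all the values $F(x)$ are nonnegative. By Farkas' lemma it equals $\sum_x\nu'(x)F(x)$ for some $\nu'\ge0$. So $\nu/D+\nu'$ and $P_0$ give the same integral to every function of at most $k$ coordinates. ∎

**Lemma A.2.** *Suppose $\mathcal T_q(h)=\infty$. For all $K\ge1$ and $j_0\ge1$, there are a finite set $\mathcal J$ of integers $j\ge j_0$ and probabilities $(w_j)_{j\in\mathcal J}$, nonincreasing in $j$ and summing to one, such that*
$$\frac1{(K+1)j^2}\le w_j\le\frac1K\exp\Big(-\frac q{q+1}h(2^{8j})\Big).\tag{8}$$

*Proof.* The numbers $a_j=\exp(-\frac q{q+1}h(2^{8j}))$ are nonincreasing and at most one. Their sum diverges because $h$ is monotone. It still diverges after discarding all $j$ with $j<j_0$ or $a_j<j^{-2}$. Choose finitely many remaining terms with sum in $[K,K+1]$, and normalise them. ∎

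## Appendix B: Proofs from Section 3

### Proof of Lemma 3.1

Write $L=L_n$, and let $\lambda^*$ attain it. We first show that
$$L\le2n(\lambda^*)^2.\tag{B.1}$$
By (1), $L\le\lambda^*S_n$, which proves (B.1) if $|\lambda^*|>\frac12$.

Put $z_i=\lambda^*Y_i/(1+\lambda^*Y_i)$. Whenever $\lambda^*$ is interior to $I$, first-order optimality gives $\sum_iz_i=0$. So if $|\lambda^*|\le\frac12$, then
$$L\le\sum_i(\lambda^*Y_i-z_i)=\sum_i\frac{(\lambda^*Y_i)^2}{1+\lambda^*Y_i}\le2n(\lambda^*)^2 .$$

Now write $\lambda^*=r^*\bar\lambda$, with $\bar\lambda$ an endpoint of $I$ and $r^*\in[0,1]$. By (B.1), $L\le2n(r^*)^2/\beta^2$. If $r^*\le n^{-1/2}$, the atom at zero gives $R_n\le2/\beta^2+\ln2$, and both claims hold. Assume from now on that $r^*>n^{-1/2}$, and set
$$\delta=\max\Big\{1-r^*,\frac1{1+L}\Big\},\qquad\varepsilon_0=\frac12\sqrt{\frac\delta{1+L}}\le\frac\delta2\le\frac12 .$$

**Step 1 (Nearby bets are almost optimal).** We claim that $\ln W_n((1-\varepsilon)\lambda^*)\ge L-\frac12$ for $0\le\varepsilon\le\varepsilon_0$.

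If $\delta=1/(1+L)$, concavity gives the lower bound $(1-\varepsilon)L\ge L-\frac12$.

Otherwise $\delta=1-r^*>0$. Then $\lambda^*$ is interior, $\sum_iz_i=0$, and $0<1-z_i\le1/\delta$. Apply the inequality $u-1-\ln u\ge(u-1)^2/(2\max\{1,u\})$ with $u=1-z_i$. This gives
$$L=\sum_i\big(-z_i-\ln(1-z_i)\big)\ge\frac\delta2\sum_iz_i^2 .$$
Since $\ln(1-x)\ge-x-x^2$ for $x\le\frac12$,
$$\ln W_n((1-\varepsilon)\lambda^*)-L=\sum_i\ln(1-\varepsilon z_i)\ge-\varepsilon_0^2\,\frac{2L}\delta\ge-\frac12 .$$

**Step 2 (Their prior mass).** Let $i$ satisfy $2^{-i-1}<r^*/2\le2^{-i}$. On the interval $[(1-\varepsilon_0)r^*,r^*]$ we have $r\ge r^*/2$ and $1-r\le3\delta/2$. The normalising constant of the density of $r$ is at most $3$. So the bets in Step 1 have prior mass at least
$$\varepsilon_0r^*\cdot\frac{p_i}{12\,r^*\sqrt{3\delta/2}}\ge\frac{p_i}{30\sqrt{1+L}} .$$
Hence $R_n\le\frac12\ln(1+L)+\ln(1/p_i)+C$.

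**Step 3 (Conclusion).** If $n\le2^{j+1}$ and $j\ge1$, then $2^{-i}>n^{-1/2}/2\ge2^{-j-1}$. Thus $i\le j$, which proves (5). For the worst-case bound, use $1+L\le Cn(r^*)^2$ and $1/p_i\le C_p2^i\le2C_p/r^*$. ∎

### Proof of Theorem 3.2

**Part (a).** By (1) and (3) with $q=2$, almost surely $L_n\le|S_n|/\beta\le\sqrt n\,(\ln n)^2$ eventually. Apply (5).

**Part (b).** Consider a stage of length $N$, and put $\varepsilon=\beta N^{-1/4}$. Draw $\lambda$ uniformly from $[-\frac12,\frac12]$, and define two laws under which the observations are conditionally iid given $\lambda$.

- Under $\nu$, $Y_i=\pm\varepsilon$ with probabilities $(1\pm\lambda\varepsilon)/2$.
- Under $\bar\nu$, $X_i$ is Bernoulli with mean $m_0+\lambda\varepsilon^2$.

In both cases $\mathbb E[Y_i\mid\lambda]=\lambda\varepsilon^2$. The two laws therefore give the same expectation to every product $\prod_{i\in A}Y_i$.

Given $\lambda$, the density of $\bar\nu$ has squared $L^2(P_0)$ norm $(1+\lambda^2\varepsilon^4/\sigma^2)^N\le e$. By Cauchy–Schwarz and (4), Lemma A.1 applies to $\bar\nu$ with $D=2H$. Let $\nu'$ be the measure it provides, and give the stage the law $\nu/D+\nu'$.

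Under this law, all products of between $1$ and $k$ distinct $Y_i$ have mean zero. The measure $\nu'$ has mass at least $\frac12$ and lives on $\{0,1\}^N$, so $\operatorname{Var}(X_i)\ge\beta^2/2$.

Now take iid fair signs $Y_i=\pm\varepsilon$ as the reference law. Under it $M_N$ has mean one, and $\nu$ has density $Z=\int_{-1/2}^{1/2}\tilde W_N(\lambda)\,d\lambda$ with respect to it. Hence $\nu(M_N>2Z)\le\frac12$. Also $\tilde V_N=\beta^2\sqrt N$ under $\nu$. By (7), with conditional probability at least $1/(2D)$,
$$R_{N_0+N}\ge\tfrac14\ln N-N_0\ln(2/\beta)-C .$$
Choose $N$ so large that, with $n=N_0+N$, the right side is at least $\frac14\ln n-\ln\ln n$ and $N_0+\beta^2\sqrt N\le\sqrt n$. Concatenating the stages completes the proof. ∎

## Appendix C: Proofs from Section 4

### C.1 Proof of Proposition 4.2

Let $\lambda^*$ attain $L_n$, and put $\gamma=\beta^2\kappa/16$. By (B.1), $(\lambda^*)^2\ge L_n/(4t)$. So (1) gives
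$$\ln W_t(\lambda^*)\le\lambda^*S_t-\frac{\beta^2\kappa t}2(\lambda^*)^2\le\frac{S_t^2}{\beta^2\kappa t}-\frac{\beta^2\kappa t}4(\lambda^*)^2\le\frac{S_t^2}{\beta^2\kappa t}-\gamma L_n .$$
Let $L'\ge0$ be the oracle's log-wealth on rounds $t+1,\dots,n$. Using the bet $\lambda^*$ on these rounds shows that
$$L'\ge(1+\gamma)L_n-\frac{S_t^2}{\beta^2\kappa t}.$$
Apply (5) to the copy restarted at time $t$, which has weight $p_j/2$:
$$\ln W_n\ge L'-\tfrac12\ln(1+L')-2\ln\frac1{p_j}-C\ge\frac{1+\gamma/2}{1+\gamma}\,L'-2\ln\frac1{p_j}-C_\kappa .$$
With $U=1+S_t^2/t+\ln(1/p_j)$, the last two displays give $R_n\le-\gamma L_n/2+C_\kappa U$.

So either $R_n\le0$ and there is nothing to prove, or $L_n\le C_\kappa U$. In the second case, use $W_n\ge\frac12W_n^{\rm mix}$ and (5). ∎

### C.2 Proof of Theorem 4.1(a)

Let $p$ be any weight sequence and $P\in\mathcal P_k$. Almost surely there is $\kappa>0$ with $V_n\ge\kappa n$ for all large $n$. Also $\ln(1/p_j)\le\frac q2p_j^{-2/q}$. Proposition 4.2 and the first part of (3) show that the restarted strategy satisfies
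$$R_n\le\Big(1+\frac1q\Big)\ln\frac1{p_j}+O(1),\qquad2^j<n\le2^{j+1}.\tag{9}$$
For the mixture $G_p$, combine (1), (5) and the second part of (3) to get
$$R_n\le\Big(1+\frac1q\Big)\ln\frac1{p_j}+\ln c_j+O(1),\qquad2^j<n\le2^{j+1}.\tag{10}$$
Recall that $c_j=1$ when $k\ge4$.

It remains to choose $p$. The sequence $a_j=\exp(-\frac q{q+1}h(2^j))+2^{-j}$ is nonincreasing and summable. Pick $\delta_l>0$ with $\sum_j\min\{a_j,\delta_l\}\le2^{-l}$, and let
$$p_j\propto\sum_{l\ge1}\min\{a_j,\delta_l\}.$$
Since $a_j\to0$, we have $p_j/a_j\to\infty$. So $p$ is a weight sequence, and
$$\Big(1+\frac1q\Big)\ln\frac1{p_j}-h(2^j)\to-\infty .\tag{11}$$
As $h$ is nondecreasing, (9)–(11) prove the almost sure claims. The worst-case bound follows from Lemma 3.1. ∎

### C.3 Hiding a drift in a $k$-wise independent law

For a set $J$ of coordinates, let $F_{J,r}=\sum_{A\subseteq J,\,|A|=r}\hat F(A)\chi_A$. Norms in this subsection are those of $L^2(P_0)$.

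**Lemma C.1.** *Let $F\ge0$ have degree at most $k$, with $\mathbb E_0F=1$. Let $J_1,\dots,J_l$ be disjoint, and let $w_i>0$ satisfy $\sum_iw_i\le1$. Then, for $1\le r\le q$,*
$$\sum_iw_i^{1-r/q}\,\|F_{J_i,r}\|\le H .$$

*Proof.* **Case 1 ($r\le q/2$).** Here $w_i^{1-r/q}\le\sqrt{w_i}$. By orthogonality and (4), $\sum_i\|F_{J_i,r}\|^2\le\|F\|^2\le H^2$. Cauchy–Schwarz gives the claim.

**Case 2 ($r>q/2$).** Since $q$ is even, $2r\ge q+2>k$. It suffices to prove $\sum_i\|F_{J_i,r}\|\le H$. Discard the zero terms, and put $u_i=F_{J_i,r}/\|F_{J_i,r}\|$.

Consider the functional $F'\mapsto\mathbb E_0[F'u_i]/H$ on polynomials of degree at most $k$ in the coordinates $J_i$. By (4), it has norm at most one with respect to the $L^1$ norm. By the Hahn–Banach theorem, there is a function $g_i$ of these coordinates such that
$$|g_i|\le1\qquad\text{and}\qquad\hat g_i(A)=\hat u_i(A)/H\ \text{ for }|A|\le k .$$
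In particular, $\mathbb E_0[Fg_i]=\|F_{J_i,r}\|/H$, and $g_i$ has no nonzero coefficient of degree below $r$.

The $J_i$ are disjoint, so a product of two or more distinct $g_i$ has no nonzero coefficient of degree below $2r$. Since $2r>k$, such a product is orthogonal to $F$. Therefore
$$0\le\mathbb E_0\Big[F\prod_i(1-g_i)\Big]=1-\frac1H\sum_i\|F_{J_i,r}\|.\qquad∎$$

For $T\le N$, let $Q_{\lambda,T}$ be the law on $\{0,1\}^N$ with density $W_T(\lambda)$ with respect to $P_0$. Its coordinates are independent. The first $T$ have mean $m_0+\sigma^2\lambda$, and the rest have mean $m_0$.

**Proposition C.2.** *Let $(w_j)_{j\in\mathcal J}$ be positive probabilities on a finite set of integers. Let $T_j\le N$ be positive integers with $T_{j'}\ge2T_j$ for $j'>j$. Let $G_j$ be a symmetric law on $[-1,1]$ supported on $\{\lambda:\lambda^2T_j\le8w_j^{-2/q}\}$. Put*
$$\nu_j=\int Q_{\lambda,T_j}\,G_j(d\lambda),\qquad\nu=\sum_jw_j\nu_j .$$
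*Then some $k$-wise independent law on $\{0,1\}^N$ with means $m_0$ dominates $\nu/D$, where $D$ depends only on $k$ and $m_0$.*

*Proof.* By Lemma A.1, it suffices to bound $\mathbb E_\nu F$ for $F\ge0$ of degree at most $k$ with $\mathbb E_0F=1$.

We have $W_T(\lambda)=\sum_{A\subseteq[T]}(\sigma\lambda)^{|A|}\chi_A$. Terms of odd degree vanish after averaging over $G_j$. Since $\sigma^2\le\frac14$,
$$\mathbb E_\nu F\le1+\sum_{\substack{2\le r\le q\\ r\text{ even}}}2^{r/2}\sum_jw_j^{1-r/q}\;T_j^{-r/2}\sum_{A\subseteq[T_j],\,|A|=r}|\hat F(A)| .$$

Group the sets $A$ according to the integer $d\ge1$ for which $2^{-d}T_j<\min A\le2^{1-d}T_j$. Group $d$ has at most $2^{1-d}T_j^r$ members. All of them are contained in $J_{j,d}=\mathbb N\cap(2^{-d}T_j,T_j]$. By Cauchy–Schwarz,
$$T_j^{-r/2}\sum_{A\subseteq[T_j],\,|A|=r}|\hat F(A)|\le\sum_{d\ge1}2^{(1-d)/2}\,\|F_{J_{j,d},r}\| .$$

Fix $d$. Taking every $d$-th element of $\mathcal J$ splits the sets $J_{j,d}$ into $d$ families, each consisting of disjoint sets. Applying Lemma C.1 to each family gives
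$$\mathbb E_\nu F\le1+q\,2^{q/2}H\sum_{d\ge1}d\,2^{(1-d)/2}=:D.\qquad∎$$

### C.4 Proof of Theorem 4.1(b)

We construct stage $s$, which follows $N_0$ observations. Choose $K$ large, then $j_0$ large, as specified below. Neither choice depends on the strategy.

**Step 1 (The law of the stage).** Take $\mathcal J$ and $(w_j)$ from Lemma A.2, and set
$$\theta_j=8^{-j},\qquad\ell_j=w_j^{-2/q},\qquad T_j=\lceil\ell_j/\theta_j^2\rceil,\qquad N=\max_jT_j .$$
Then $\ell_j\le\theta_j^2T_j\le2\ell_j$. Since $\ell_j$ is nondecreasing, $T_{j'}\ge2T_j$ for $j'>j$. By (8), $\ell_j\le(K+1)j^2$. So for large $j_0$ we have $N_0+T_j\le2^{8j}$ for all $j\in\mathcal J$.

Let $G_j$ be uniform on $\{\theta_j\le|\lambda|\le2\theta_j\}$. Proposition C.2 applies, and we give the stage a $k$-wise independent law that dominates $\nu/D$.

**Step 2 (The data reveal the scale).** Let $\tau$ be the first of the times $T_i$, $i\in\mathcal J$, at which $|\tilde S_{T_i}|\ge\sigma^2\theta_iT_i/2$. Set $\tau=\infty$ if there is none.

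Work under $Q_{\lambda,T_j}$ with $\theta_j\le|\lambda|\le2\theta_j$. For $i<j$ we have $|\mathbb E\tilde S_{T_i}|\le\sigma^2\theta_iT_i/4$, whereas $|\mathbb E\tilde S_{T_j}|\ge\sigma^2\theta_jT_j$. So $\tau=T_j$ unless, for some $i\le j$, the sum $\tilde S_{T_i}$ differs from its mean by at least $\sigma^2\theta_iT_i/4$.

By Hoeffding's inequality, the $i$-th of these deviations has probability at most $2\exp(-\sigma^4w_i^{-2/q}/8)$. Since $w_i\le1/K$, this is at most $w_i/4$ when $K$ is large. Hence $\nu_j(\tau=T_j)\ge\frac34$ for every $j\in\mathcal J$.

**Step 3 (The bettor must divide its wealth among the scales).** Let $Z_j=\int\tilde W_{T_j}(\lambda)\,G_j(d\lambda)$ be the density of $\nu_j$. Under $P_0$, the process $M_t$ is a nonnegative martingale started at one. By optional stopping,
$$\sum_jw_j\,\nu_j\big(\tau=T_j,\ M_{T_j}>4w_jZ_j\big)\le\frac14\sum_j\mathbb E_0\big[M_{T_j}\mathbf 1\{\tau=T_j\}\big]\le\frac14 .$$
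Together with Step 2, this shows that the event
$$E=\{M_{T_j}\le4w_jZ_j\text{ for some }j\in\mathcal J\}$$
has $\nu$-probability at least $\frac12$. Its probability under the law of the stage is therefore at least $1/(2D)$.

**Step 4 (Regret on $E$).** We have $\int_{-1/2}^{1/2}\tilde W_{T_j}(\lambda)\,d\lambda\ge2\theta_jZ_j$ and $\tilde V_{T_j}\ge\beta^2T_j$. Take $j$ as in $E$, and put $n=N_0+T_j$. Then (7) gives
$$R_n\ge\ln\frac1{w_j}+\frac12\ln\ell_j-N_0\ln\frac2\beta-C=\Big(1+\frac1q\Big)\ln\frac1{w_j}-N_0\ln\frac2\beta-C .$$
By (8) and $n\le2^{8j}$, the right side is at least $h(n)+\ln K-N_0\ln(2/\beta)-C$. For large $K$, this is at least $h(n)+s$.

Almost surely this happens in infinitely many stages, which proves the claim. ∎

## Appendix D: Proof of Theorem 5.1

Part (a) follows from (10) and (11) with $q=2$, because $\ln c_j=\ln j\le\ln\ln n+C$.

For part (b), we construct stage $s$ after $N_0$ binary observations. In this proof, time is counted from the start of the whole sequence. As before, we choose $K$ large and then $j_0$ large, independently of the prior.

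**Step 1 (A random burst).** Take $\mathcal J$ and $(w_j)$ from Lemma A.2 with $q=2$. Set
$$\theta_j=8^{-j},\qquad\ell_j=j^2/w_j,\qquad b_j=\lceil32^j\ell_j\rceil,\qquad T_j=2^jb_j .$$
Then $\ell_j\le\theta_j^2T_j\le2\ell_j$, and the intervals $(T_j,2T_j]$ are disjoint. For large $j_0$ we also have $N_0\le\theta_jT_j/25$ and $2T_j\le2^{8j}$. The stage consists of the times $N_0<t\le2\max_jT_j$.

Split $(T_j,2T_j]$ into $2^j$ consecutive cells of length $b_j$, numbered $v=1,\dots,2^j$. Draw $j$ with probability $w_j$, then $u$ uniformly from $\{2^{j-1}+1,\dots,2^j\}$, and an independent fair sign $\xi$. Define
$$\mu_t=\frac{\xi\sqrt{T_j/w_j}}{b_j\,(u-v+\frac12)}\qquad\text{for $t$ in cell $v$ of }(T_j,2T_j],$$
and set $\mu_t=0$ at all other times. Note that
$$\frac{\theta_jT_j}{\sqrt2\,j}\le\sqrt{T_j/w_j}\le\frac{\theta_jT_j}j .\tag{D.1}$$
In particular, $|\mu_t|\le2\cdot4^{-j}\le\beta$ for large $j_0$. Let $\nu$ be the law of conditionally independent Bernoulli variables with means $m_0+\mu_t$.

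**Step 2 (Its covariance is bounded).** The matrix $\Gamma=\mathbb E[\mu\mu^\top]$ is block diagonal, with one block for each $j$. By Hilbert's inequality, the matrix $\big(1/(u-v+\frac12)\big)_{u,v\in\mathbb Z}$ has operator norm $\pi$.

Let $x$ be a vector supported on $(T_j,2T_j]$, with cell sums $\bar x_v$. Then $\sum_v\bar x_v^2\le b_j\|x\|^2$, and so
$$x^\top\Gamma x=\frac{T_j}{b_j^2\,2^{j-1}}\sum_u\Big(\sum_v\frac{\bar x_v}{u-v+\frac12}\Big)^2\le2\pi^2\|x\|^2 .$$
Thus $\|\Gamma\|\le2\pi^2$. The off-diagonal part $\Gamma^\circ$ is a difference of two positive semidefinite matrices of norm at most $2\pi^2$, so $\|\Gamma^\circ\|\le2\pi^2$ as well.

**Step 3 (Completion to a $3$-wise independent law).** We use Gaussian signs with a sine correction, in the manner of Krivine (1979). Let $\Lambda=\mathrm{Id}-\sin\big(\Gamma^\circ/(4\pi^2)\big)$, with the sine applied entrywise.

The operator norm is submultiplicative under entrywise products. Hence the sine term has norm at most $\sinh\frac12<1$, and $\Lambda$ is a correlation matrix. Let $\zeta$ be the vector of signs of an $N(0,\Lambda)$ vector. For $t\ne t'$,
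$$\mathbb E[\zeta_t\zeta_{t'}]=\frac2\pi\arcsin\Lambda_{tt'}=-\frac{\Gamma_{tt'}}{2\pi^3}.$$

Let $\nu'$ be the law of conditionally independent Bernoulli variables with means $m_0+\beta\zeta_t$. Put $\eta=\beta^2/(2\pi^3)$, and give the stage the law $(\eta\nu+\nu')/(1+\eta)$.

The contributions of the two components to $\mathbb E[Y_tY_{t'}]$ cancel. Products of one or three distinct $Y_t$ have mean zero, because $\mu$ and $\zeta$ are symmetric. The variables are binary, so the stage is $3$-wise independent with means $m_0$.

**Step 4 (A likely event under $\nu$).** Fix a prior $G$, and let $\rho$ be the law of $\sigma^2|\lambda|$ under $G$. Put $\rho_j=\rho([\theta_j/20,\theta_j/4])$. These intervals are disjoint, so $\sum_j\rho_j\le1$. The random index $j$ therefore satisfies $\rho_j\le4w_j$ with probability at least $\frac34$.

Condition on $(j,u,\xi)$. Write $T=T_j$, $\theta=\theta_j$ and $t^*=T+ub_j\le2T$. By (D.1),
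$$\Big|\sum_{t\le t^*}\mu_t\Big|=\sqrt{T/w_j}\,\sum_{l=0}^{u-1}\frac1{l+\frac12}\ge\sqrt{T/w_j}\,\ln(2u+1)\ge\frac{\ln2}{\sqrt2}\,\theta T\ge0.49\,\theta T .$$

Consider the sums of the stage up to times $T$ and $t^*$. By Chebyshev's inequality, both are within $\theta T/25$ of their means, except with probability at most $625/\ell_j$. This is at most $\frac14$ for $j_0\ge50$. The earlier stages contribute at most $\theta T/25$ to each sum. So, with $\nu$-probability at least $\frac12$,
$$\rho_j\le4w_j,\qquad\frac{|S_T|}T\le\frac\theta{10},\qquad\frac{|S_{t^*}|}{t^*}\ge\frac\theta5 .\tag{D.2}$$

**Step 5 (The empirical mean passes a point of low prior mass).** Assume (D.2), and put $y_t=|S_t|/t$. For $t\ge T$ this sequence moves in steps of size at most $1/T$. So every $x\in[\theta/10,\theta/5]$ is within $1/T$ of some $y_t$ with $T\le t\le2T$.

For binary data,
$$L_t-\ln W_t(\lambda)=t\,\mathrm{KL}\big(\mathrm{Ber}(m_0+S_t/t),\ \mathrm{Ber}(m_0+\sigma^2\lambda)\big).$$
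By Pinsker's inequality, for $x$ and $t$ as above,
$$e^{-R_t}\le\int e^{-2T(y_t-y)^2}\rho(dy)\le e^2\int e^{-T(x-y)^2}\rho(dy).$$

Now average over $x$ uniformly in $[\theta/10,\theta/5]$. Every $y$ outside $[\theta/20,\theta/4]$ is at distance at least $\theta/20$ from $x$. Since $\theta^2T\ge\ell_j$,
$$\min_{T\le t\le2T}e^{-R_t}\le e^2\Big(\frac{10\sqrt\pi\,\rho_j}{\sqrt{\ell_j}}+e^{-\ell_j/400}\Big)\le C\,\frac{w_j^{3/2}}j .$$
The last step uses $\rho_j\le4w_j$, $\ell_j=j^2/w_j$ and $e^{-\ell/400}\le C\ell^{-3/2}$.

By (8) and $2T\le2^{8j}$, some time $t$ in the stage therefore has
$$R_t\ge\tfrac32\ln\frac1{w_j}+\ln j-C\ge h(t)+\ln\ln t+\ln K-C .$$
Choose $K$ so that $\ln K-C\ge s$. Given any past, such a time exists with probability at least $\eta/(2(1+\eta))$ under the law of the stage. Almost surely it exists in infinitely many stages, which proves (b). ∎
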